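# On Conditions for Linearity of Optimal Estimation under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an additive noise, which sources make a linear estimator optimal? The answer is known for the mean square error, and for the absolute error when the noise is Gaussian. This paper settles existence and uniqueness under the absolute error for every log-concave noise, with no smoothness or symmetry assumption. For each slope $k\in(0,1)$ there is a source whose conditional median is $k$ times the observation. This source is unique if and only if neither tail of the noise density is asymptotic to an exponential function. Otherwise there is a continuum of linearly independent such sources. Thus Gaussian and uniform noise have exactly one matching source, while Laplace and logistic noise have infinitely many. We also show that, among all $L_p$ norms, the existence statement holds only for $p=1$, and uniqueness in the absence of exponential tails holds only for $p=1$ and $p=2$. The result extends to vector channels with independent noise components.

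## I. Introduction

Suppose that a source $X$ is to be estimated from $Y=X+Z$, where the noise $Z$ is independent of $X$. The estimator that minimizes the $L_p$ error usually depends on the whole of both distributions. For some pairs, however, it is simply $kY$, and the source is then said to *match* the noise. Matching pairs are the cases in which a one-parameter estimator loses nothing. It is therefore natural to ask whether a given noise has a matching source, and whether it has only one.

Akyol, Viswanatha and Rose [1] showed that, for even $p$, matching is equivalent to a differential equation between the characteristic functions of $X$ and $Z$. They studied existence and uniqueness of its solutions for $p=2$, a case that goes back to Laha [2]. Barnes, Dytso, Liu and Poor [3] treated all real $p\ge1$ for Gaussian noise, where the matching source is unique exactly when $p\le2$. The Gaussian case with $p=1$ can also be read from the theorem of Letac, Mattner and Piccioni [4] on medians of exponential families. Subsequent work covers vector Gaussian noise [5], stability in Gaussian noise [6], the Poisson channel [7], and conditional means of stable vectors [8]. These works do not decide existence or uniqueness for a general class of additive noises at any $p\neq2$.

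Three results are given here. The first, which is the main one, decides both questions for $p=1$ and every log-concave noise: a matching source always exists, and an explicit tail condition is necessary and sufficient for its uniqueness. The second determines the exponents $p$ for which such statements hold. In particular, the interval $1\le p\le2$ of the Gaussian theory shrinks to its two endpoints. The third carries the characterization to vectors.

For Gaussian noise the matching condition is a convolution equation, and both [3] and [4] rely on this. For other noises we express it as a balance of flux for a monotone Markov chain. This extends the step in [4] in which the median condition is differentiated. The existence proof truncates and passes to a limit, as was done for the Poisson channel in [7]. Uniqueness theorems for invariant measures of random monotone maps are known in recurrent settings [9], [10], but our chain may be transient, and that case is the main difficulty. We handle it with the classical device of taking the minimum of two invariant measures, together with a local length scale of the kind used for Schrödinger operators in [11].

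Section II reviews the optimality conditions, and Section III proves the main theorem. Section IV gives its implications and treats the other exponents. Section V covers vectors, and Section VI concludes. Technical estimates are in the appendices.

## II. Review of Optimal and Linear Estimation

### A. Preliminaries and Notation

The noise $Z$ has a log-concave density $g=e^{-V}$. Such a density is bounded and has a finite exponential moment. We take $g$ right-continuous, and write $I=(e_-,e_+)$ for the interior of its support, which may be unbounded. On $I$, let $V'$ be the right derivative of the convex function $V$, and let $m$ be the nonnegative measure $V''$. The source may have any distribution, and means need not vanish.

**Definition.** The noise has an *exponential tail* if, for some $\beta>0$, one of $e^{\beta z}g(z)$ and $e^{\beta z}g(-z)$ has a finite positive limit as $z\to\infty$.

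The exponential, Laplace, logistic and Gumbel densities have an exponential tail. Densities of bounded support do not. Neither do the gamma densities of shape greater than one, nor the densities proportional to $e^{-|z|^r}$ with $r>1$. We will use the implication

$$e_+=\infty\ \text{ and }\ \int^{\infty}x\,m(dx)<\infty\quad\Longrightarrow\quad Z\text{ has an exponential tail}.\tag{1}$$

Indeed, $V(z)-\int(x-z)^+m(dx)$ is then affine, and the integral tends to zero as $z\to\infty$. The slope is positive because $g$ is integrable.

Fix a slope $k\in(0,1)$ and put

$$\gamma=\frac{k}{1-k},\qquad S=\frac X\gamma,\qquad T=(1-k)Y=kS+(1-k)Z .$$

Then $X-kY=\gamma(S-T)$, and $T$ lies between $S$ and $Z$. We identify a source with the law $\mu$ of $S$. Given $S=s$, the variable $T$ has density $(1+\gamma)g(z(t,s))$, where

$$z(t,s)=(1+\gamma)t-\gamma s .$$

Let $\varepsilon(t,s)=1$ for $s>t$ and $\varepsilon(t,s)=-1$ for $s\le t$.

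### B. Optimality Condition for the $L_p$ Norm

A source with $\mathbb E|X|^p<\infty$ is *$L_p$ matching* if $h(Y)=kY$ minimizes $\mathbb E|X-h(Y)|^p$ over all measurable $h$. Let $\psi_p(x)=\operatorname{sgn}(x)|x|^{p-1}$. The conditional risk is convex in the estimate. It is differentiable at $kY$, also for $p=1$, since $\mathbb P(X=kY)=\mathbb P(S=Z)=0$. Hence matching is equivalent to the orthogonality condition used in [1], [3]:

$$\mathbb E\{\psi_p(S-T)\mid T\}=0 .\tag{2}$$

For $p=1$ this reads

$$\int\varepsilon(t,s)\,g(z(t,s))\,\mu(ds)=0\tag{3}$$

for almost every $t$. The left side is right-continuous, so (3) then holds for every $t$.

**Lemma 1.** *If (2) holds, then $S\in\bar I$ almost surely. If moreover $p=1$, then $S\in I$ almost surely, and $\mathbb P(|T|>r)\le2\,\mathbb P(|Z|>r)$ for all $r>0$. In particular, (3) implies that $X$ has a finite exponential moment.*

*Proof.* Suppose $e=e_+<\infty$. On $\{T\ge e\}$ we have $S>T$ almost surely, so this event is null by (2). Since $Z$ comes arbitrarily close to $e$, it follows that $S\le e$.

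For $p=1$, the events $\{T>e-h,\ S>T\}$ and $\{T>e-h,\ S<T\}$ have equal probability for every $h>0$. The first contains $\{S=e,\ Z>e-h\}$. The second is contained in $\{e-h/k<S<e,\ Z>e-h\}$. Thus $\mu(\{e\})\le\mu((e-h/k,e))$, which tends to zero with $h$. The left endpoint is symmetric.

Finally, $\mathbb P(T>r)=2\,\mathbb P(T>r,\ S<T)\le2\,\mathbb P(Z>r)$, and likewise on the left. ∎

### C. Mean Square Error and the Gaussian Channel

Two known facts will be needed in Section IV.

For $p=2$, a log-concave noise has at most one matching source at each slope [1]. Indeed, (2) gives $F_X'F_Z=\gamma F_XF_Z'$ for the characteristic functions, so $F_X=F_Z^\gamma$ near the origin. A characteristic function that is analytic near the origin is determined by its values there [12].

For $Z\sim\mathcal N(0,1)$ and any $p>2$, there is $\omega\ne0$ such that every density proportional to $e^{-x^2/(2\gamma)}(1+\rho\cos\omega x)$, $|\rho|\le1$, is $L_p$ matching [3, Theorem 12].

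## III. Conditions for Linearity of $L_1$ Optimal Estimation

In this section, matching means $L_1$ matching.

**Theorem 1.** *Let $Z$ have a log-concave density, and let $0<k<1$.*

1. *A matching source exists.*
2. *If $Z$ has no exponential tail, the matching distribution is unique.*
3. *If $Z$ has an exponential tail, there is a continuum of linearly independent matching distributions.*

### A. The Matching Condition as a Balance of Flux

For $t,s\in I$ define

$$K(t,s)=\frac{g(z(t,s))\,g(s)^\gamma}{g(t)^{1+\gamma}} .$$

Write $z=z(t,s)$. Since $(1+\gamma)t=z+\gamma s$, convexity of $V$ gives $0\le K\le1$. Also $K(t,t)=1$, and $K$ is positive near the diagonal.

Let $\Lambda_{t,s}$ be the tent function that vanishes outside the interval between $z$ and $s$ and has its peak, of height $|z-t|$, at $t$. Taylor's formula gives

$$-\log K(t,s)\ge\int_I\Lambda_{t,s}\,dm,\qquad\text{with equality if }z\in I .\tag{4}$$

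If $z\notin\bar I$, then $K(t,s)=0$.

**Lemma 2.** *If $a$ lies between $t$ and $s$, then $K(t,s)\le K(t,a)K(a,s)$.*

*Proof.* The claim is $V(z(t,s))+V(a)\ge V(z(t,a))+V(z(a,s))$. The two arguments on the right lie between the two on the left and have the same sum. Convexity gives the claim. ∎

In particular, $K$ does not increase when either argument moves away from the other. Define

$$Q_s(t)=\mathbf 1\{s\le t\}+\tfrac12\,\varepsilon(t,s)K(t,s).\tag{5}$$

This function takes values in $[0,1]$. It is nondecreasing and right-continuous in $t$, and nonincreasing in $s$. It will be the distribution function of one step of a Markov chain started at $s$.

Call a measure $\lambda$ on $I$ *admissible* if $g^\gamma\lambda$ is finite. For such a measure put

$$J^+_\lambda(t)=\int_{s>t}K(t,s)\,\lambda(ds),\qquad J^-_\lambda(t)=\int_{s\le t}K(t,s)\,\lambda(ds),$$

and let $J_\lambda=J_\lambda^++J_\lambda^-$ and $\Psi_\lambda=J^+_\lambda-J^-_\lambda$. The quantities $J_\lambda^+(t)/2$ and $J_\lambda^-(t)/2$ are the masses that one step carries down and up across the level $t$. Since $g$ is bounded,

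$$J_\lambda(t)\le C_\lambda\, g(t)^{-1-\gamma}.\tag{6}$$

By (3) and Lemma 1, $\mu$ is matching if and only if it is carried by $I$ and $\nu=g^{-\gamma}\mu$ satisfies $\Psi_\nu\equiv0$ on $I$.

### B. Existence of a Matching Source

Part 1 of Theorem 1 is contained in the next lemma.

**Lemma 3.** *For $a<b$ in $I$ there is a probability measure $\mu_{a,b}$ on $[a,b]$ that satisfies (3) for all $t\in[a,b)$. If $a_n\to e_-$ and $b_n\to e_+$, then $(\mu_{a_n,b_n})$ is tight, and each of its limit points is matching.*

*Proof.* Consider the chain on $[a,b]$ whose step from $s$ has distribution function $Q_s$ on $[a,b)$, with the remaining mass at $b$. If $s_n\to s$, then $Q_{s_n}(t)\to Q_s(t)$ for all but finitely many $t$. The chain is therefore Feller on a compact space, and it has an invariant probability measure $\nu$. By (5), invariance means that $\Psi_\nu=0$ on $[a,b)$. Take $\mu_{a,b}$ proportional to $g^\gamma\nu$.

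Let $S\sim\mu_{a,b}$. The last argument in Lemma 1 gives $\mathbb P(|T|>r,\ T\in[a,b))\le2\,\mathbb P(|Z|>r)$. Also $T\in[a,b)$ whenever $Z\in(a,b)$. Therefore

$$\mathbb P(|T|>r)\le2\,\mathbb P(|Z|>r)+\mathbb P(Z\notin(a,b)).$$

This proves tightness of $T$ along the sequence, and hence of $S$.

Let $\mu$ be a limit point, and let $f$ be continuous with compact support in $I$. The identity $\mathbb E\{\operatorname{sgn}(S-Z)f(T)\}=0$ holds for large $n$. It passes to the limit because $Z$ has a density. Under $\mu$ we have $T\in I$ almost surely, so (2) follows. ∎

### C. Uniqueness in the Absence of Exponential Tails

For $x\in I$ define the length scale

$$\ell(x)=\max\{r>0:\ (x-r,x+r)\subset I,\ \ r\,m((x-r,x+r))\le1\}.$$

It is finite, positive and $1$-Lipschitz. By maximality,

$$[x-\ell(x),x+\ell(x)]\subset I\quad\Longrightarrow\quad\ell(x)\,m([x-\ell(x),x+\ell(x)])\ge1 .\tag{7}$$

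Assume in this subsection that $Z$ has no exponential tail. Then $K(t,s)\to0$ as $t\to e_+$. If $e_+$ is finite, this holds because $z(t,s)$ leaves $\bar I$. If $e_+=\infty$, it follows from (1), (4) and the identity $\Lambda_{t,s}(x)=\gamma(x-s)$ on $[s,t]$. The same is true at $e_-$. Thus $Q_s$ is the distribution function of a probability measure $P(s,\cdot)$ on $I$.

The kernel $P$ maps bounded nonincreasing functions to nonincreasing functions. By (5), every admissible $\lambda$ satisfies

$$(\lambda P-\lambda)((a,b])=\tfrac12\big(\Psi_\lambda(b)-\Psi_\lambda(a)\big).\tag{8}$$

The next two lemmas are proved in Appendix A. The first says that curvature of $V$ forces two nearly balanced measures to overlap after one step. The second identifies the ends of $I$ that carry little curvature.

**Lemma 4.** *There are constants $q>1$, $0<\rho<1$ and $c>0$, depending only on $k$, with the following property. Let $B\subset I$ be an interval. Let $\lambda_1,\lambda_2$ be admissible, with $J_{\lambda_j}^\pm>0$ and $1/q\le J^+_{\lambda_j}/J^-_{\lambda_j}\le q$ on $B$ for $j=1,2$. Then*

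$$\int_B\frac{d(\lambda_1P\wedge\lambda_2P)}{\min(J_{\lambda_1},J_{\lambda_2})}\ \ge\ c\int_A\ell\,dm,$$

*where $A=\{x\in I:[x-\rho\ell(x),x+\rho\ell(x)]\subset B\}$.*

**Lemma 5.** *Suppose that $\ell$ is $m$-integrable near $e_+$. If $e_+=\infty$, then $Z$ has an exponential tail. If $e_+<\infty$, then $V$ is bounded near $e_+$.*

*Proof of Theorem 1, part 2.* Let $\mu_1\ne\mu_2$ be matching, and put $\nu_j=g^{-\gamma}\mu_j$. Both $\nu_j$ are invariant under $P$ by (8). Set

$$\eta=\nu_1\wedge\nu_2,\qquad\lambda_j=\nu_j-\eta,\qquad\chi=\eta-\eta P .$$

The measures $\lambda_1,\lambda_2$ are nonzero and mutually singular. We have $\chi\ge0$, because $\eta P\le\nu_jP=\nu_j$ for both $j$. Moreover,

$$\lambda_jP=\lambda_j+\chi,\qquad\text{and so}\qquad\chi=\lambda_1P\wedge\lambda_2P .\tag{9}$$

Write $\Psi=\Psi_{\lambda_1}=\Psi_{\lambda_2}=-\Psi_\eta$. By (8), $\Psi$ is nondecreasing and $d\Psi=2\chi$. We show that each of the following two cases is impossible.

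**Case 1: $\Psi\equiv0$.** We first check that $J_{\lambda_j}>0$ on $I$. If $J_{\lambda_j}(t)=0$, then $\lambda_j$ vanishes near $t$. Suppose its support has a first point $t'$ to the right of $t$. For $r\in(t,t')$ we have $J_{\lambda_j}^-(r)\le J_{\lambda_j}^-(t)=0$, whereas $J^+_{\lambda_j}(r)>0$ when $r$ is close to $t'$. This contradicts $\Psi\equiv0$. Mass to the left of $t$ is excluded in the same way, so $\lambda_j=0$, which is false.

Lemma 4 now applies with $B=I$. Since $\chi=0$, it gives $m=0$. So $V$ is affine on $I$, and $I$ is bounded because there is no exponential tail. The measures $\nu_j$ are then finite, and $P$ moves $s$ to $ks+(1-k)e_-$ or $ks+(1-k)e_+$ with equal probability. Both maps are contractions, so $P$ has only one invariant probability measure. Hence $\mu_1=\mu_2$, a contradiction.

**Case 2: $\Psi\not\equiv0$.** Replacing $(X,Z)$ by $(-X,-Z)$ replaces $\Psi(t)$ by $-\Psi(-t)$, except at countably many points. We may therefore assume that $\Psi_0=\Psi(t_0)>0$ for some $t_0$.

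Let $H=(e_-,t_0]$, and let $u(s)$ be the probability that the chain started at $s$ is in $H$ at some time $n\ge0$. The function $u$ is the increasing limit of $u_0=\mathbf 1_H$, $u_{n+1}=\max(\mathbf 1_H,Pu_n)$. So $u$ is nonincreasing and $Pu\le u$.

*Step 1: the chain escapes to the right.* Let $\pi$ be the restriction of $(\mathbf 1_H\eta)P$ to $H^c$. Its mass is $J^-_\eta(t_0)/2$. Let $P_0$ be the kernel $P$ killed on entering $H$. On $H^c$ we have

$$\mathbf 1_{H^c}\eta=\pi+\mathbf 1_{H^c}\chi+(\mathbf 1_{H^c}\eta)P_0 ,$$

and iteration gives $\mathbf 1_{H^c}\eta\ge\sum_{n\ge0}(\pi+\mathbf 1_{H^c}\chi)P_0^n$. Integrating $P(s,H)$ against both sides yields

$$\tfrac12J_\eta^+(t_0)\ge\int u\,d\pi+\int_{H^c}u\,d\chi .$$

Since $J^+_\eta(t_0)=J^-_\eta(t_0)-\Psi_0$, we obtain

$$\tfrac12\Psi_0+\int_{H^c}u\,d\chi\ \le\ \int(1-u)\,d\pi\ <\ \infty .\tag{10}$$

In particular $u\not\equiv1$. Let $u_*=\inf u$, and let $\tau$ be the hitting time of $H$. The Markov property gives $u(s)\ge\mathbb P_s(\tau\le n)+u_*\,\mathbb P_s(\tau>n)$. Letting $n\to\infty$ gives $u_*(1-u)\le0$, so $u_*=0$. Thus $u(a)\to0$ as $a\to e_+$. Since $\Psi(a)=\Psi_0+2\chi((t_0,a])$, dominated convergence and (10) give

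$$u(a)\Psi(a)\to0\qquad(a\to e_+).\tag{11}$$

*Step 2: a lower bound on the flux.* For $a>t_0$ let $v=(u-u(a))^+$. We claim that

$$Pv(s)-v(s)\le\tfrac12u(a)K(a,s)\qquad\text{for all }s\in I .\tag{12}$$

Write $v=u-u(a)+w$, where $w=(u(a)-u)^+\le u(a)\mathbf 1_{(a,e_+)}$. For $s\le a$, the inequality $Pu\le u$ gives $Pv(s)-v(s)\le Pw(s)\le\frac12u(a)K(a,s)$. In particular $Pv(a)\le\frac12u(a)$.

For $s>a$, Lemma 2 gives $Q_s(t)\le K(a,s)Q_a(t)$ for all $t\le a$. Since $v$ is nonincreasing and vanishes on $[a,e_+)$, it follows that $Pv(s)\le K(a,s)Pv(a)$. This proves (12).

Now $v$ is the sum of $(1-u(a))\mathbf 1_H$ and a bounded nonnegative function supported in $(t_0,a]$. By (5) and (9), $\int(Pv-v)\,d\lambda_j\ge\frac12(1-u(a))\Psi_0$. Together with (12), this shows that

$$u(a)\,J_{\lambda_j}(a)\ge\tfrac12\Psi_0\qquad\text{for }a\text{ near }e_+ .\tag{13}$$

*Step 3: the contradiction.* By (11) and (13), $\Psi/J_{\lambda_j}\to0$ at $e_+$, so $J^+_{\lambda_j}/J^-_{\lambda_j}\to1$. Lemma 4 therefore applies on some interval $B=(t_1,e_+)\subset H^c$ on which (13) holds. Its set $A$ contains every $x$ near $e_+$. For finite $e_+$ this is because $\ell(x)\le e_+-x$. For $e_+=\infty$ it is because $\rho<1$ and $\ell$ is $1$-Lipschitz. By (9), (13) and (10),

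$$c\int_A\ell\,dm\le\frac2{\Psi_0}\int_Bu\,d\chi<\infty .$$

There is no exponential tail, so Lemma 5 shows that $e_+$ is finite and $V$ is bounded near it. By (6), $J_{\lambda_j}$ is then bounded near $e_+$. This contradicts (13), since $u(a)\to0$. ∎

### D. Non-Uniqueness for Exponential Tails

When there is an exponential tail, the limit in Lemma 3 remembers the position of $b_n$ modulo multiplication by $1/k$. By reflection, assume that $e^{\beta z}g(z)\to C\in(0,\infty)$ as $z\to\infty$.

Let $\alpha>0$ satisfy $k^\alpha=1/2$. To a probability measure $\mu$ attach the functions

$$G(t)=\int_{s\le t}e^{\beta\gamma s}\mu(ds)\quad(t\in\mathbb R),\qquad\varphi(t)=t^{-\alpha}G(t)\quad(t>0).$$

For $b>0$ define a sawtooth $W_b$ on $(0,\infty)$ by $W_b(t)=(b/t)^\alpha$ on $[b,b/k)$ and $W_b(t/k)=W_b(t)$. It takes values in $(\frac12,1]$, and it jumps exactly at the points $bk^n$, $n\in\mathbb Z$.

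**Lemma 6.** *There are $R_0>0$ and a function $\Delta(R)\to0$ as $R\to\infty$, both independent of $a$ and $b$, such that the function $\varphi$ attached to $\mu_{a,b}$ satisfies*

$$\int_R^{R/k}|\varphi(t)-\varphi(b)W_b(t)|\,\frac{dt}t\le\Delta(R)\,\varphi(b)\qquad\text{whenever }a<R_0\le R\le b .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1, part 3.* Fix $\theta\in[1,1/k)$. Take $b_n=\theta k^{-n}$ and $a_n\to e_-$, so that $W_{b_n}=W_\theta$. Let $\varphi_n$ be attached to $\mu_{a_n,b_n}$. Along a subsequence, $\mu_{a_n,b_n}$ converges to a matching $\mu^\theta$, and $\varphi_n(b_n)\to c_\theta\in[0,\infty]$. The functions $\varphi_n$ converge to the function $\varphi^\theta$ of $\mu^\theta$ almost everywhere, and boundedly on compact subsets of $(0,\infty)$.

Applying Lemma 6 with one $R$ for which $\Delta(R)<\frac12\log(1/k)$ shows that $c_\theta<\infty$. In the limit,

$$\int_R^{R/k}|\varphi^\theta-c_\theta W_\theta|\,\frac{dt}t\le\Delta(R)\,c_\theta\qquad(R\ge R_0).$$

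Since $\varphi^\theta(t)>0$ for large $t$, we also have $c_\theta>0$.

Suppose that a finite sum $\sum_jd_j\mu^{\theta_j}$ vanishes, with the $\theta_j$ distinct. Then $\int_R^{R/k}|\sum_jd_jc_{\theta_j}W_{\theta_j}|\,dt/t$ tends to zero as $R\to\infty$. This integral does not depend on $R$, so it is zero. The sawtooth functions jump at different points, so every $d_j$ is zero. ∎

## IV. Implications of the Linearity Conditions

We begin with two characterizations. The first is the $L_1$ counterpart of the result on identical distributions in [1].

**Corollary 1.** *Let $Z$ be log-concave. The law of $Z$ is the only source distribution for which $Y/2$ is $L_1$ optimal if and only if $Z$ has no exponential tail.*

*Proof.* An independent copy of $Z$ satisfies (2) with $k=1/2$, by exchangeability. Apply Theorem 1. ∎

**Corollary 2.** *Let $Z$ be gamma distributed with shape $b>1$. Then $kY$ is $L_1$ optimal if and only if $X$ is gamma distributed with the same scale, and with the shape $a$ for which $\mathrm{Beta}(a,b)$ has median $k$. The "only if" part fails for $b=1$.*

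*Proof.* The median of $\mathrm{Beta}(a,b)$ runs through $(0,1)$ as $a$ runs through $(0,\infty)$. For a gamma source of shape $a$, the ratio $X/Y$ is $\mathrm{Beta}(a,b)$ and independent of $Y$. So the stated source is matching, and Theorem 1 applies. ∎

**Example 1 (uniform noise).** Let $Z$ be uniform on $[-1,1]$. The chain moves $s$ to $ks\pm(1-k)$, so the unique matching source is the Bernoulli convolution

$$X=\sum_{n\ge1}\sigma_nk^n ,$$

where the $\sigma_n$ are independent fair signs. Its signal to noise ratio is $3k^2/(1-k^2)$, which takes every positive value. Under the mean square error, the same noise is matched only at integer ratios [1]. For $k<1/2$ the source lives on a Cantor set of measure zero, and $kY$ is one among many conditional medians. Existence would thus fail if sources were required to have densities.

**Example 2 (Laplace noise).** Let $g(z)=\frac12e^{-|z|}$ and $k=1/2$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent exponential variables of rate $2$, and put $\Theta=\sum_{n\ge1}2^{-n}\zeta_n$. Then the density proportional to $e^{-|x|}r(x)$, where

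$$r(x)=1+\mathbb E\cos\big(2\pi\log_2(|x|+\Theta)\big),$$

is matching. It is not a Laplace density, since $r$ oscillates at infinity.

To verify this, let $\nu=r(s)\,ds$ and $N(t)=\int_0^tr$. For $t\ge0$, the kernel $K(t,s)$ equals $e^{2s}$ for $s<0$, equals $1$ on $[0,2t]$, and equals $e^{-2(s-2t)}$ for $s>2t$. Hence

$$\Psi_\nu(t)=\mathbb EN(2t+\zeta)-2N(t)-\mathbb EN(\zeta).$$

This vanishes at $t=0$. Its derivative $2\,\mathbb Er(2t+\zeta)-2r(t)$ is zero because $\zeta+\Theta$ has the law of $2\Theta$. Negative $t$ follow by symmetry.

**Remark.** Log-concavity cannot simply be dropped from part 1 of Theorem 1. Let $Z$ be uniform on $[-1,-\frac12]\cup[\frac12,1]$, and let $k<1/3$. The first argument in Lemma 1 gives $|S|\le1$, so $T$ has the sign of $Z$. A matching source would therefore match each half of the noise separately. By Lemma 1, this forces both $S\ge\frac12$ and $S\le-\frac12$.

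We next determine how much of Theorem 1 survives for other norms.

**Theorem 2.** *Let $1\le p<\infty$.*

1. *Every log-concave noise has an $L_p$ matching source at every slope if and only if $p=1$.*
2. *Every log-concave noise without an exponential tail has at most one $L_p$ matching distribution at each slope if and only if $p\in\{1,2\}$.*
3. *Every log-concave noise has at most one $L_p$ matching distribution at each slope if and only if $p=2$.*

*Proof.* For part 1, the case $p=1$ is Theorem 1. Let $p>1$, let $Z$ be uniform on $[-1,1]$, and let $k<1/2$. A matching source has $|S|\le1$ by Lemma 1. If $|t|<1-2k$, then $|z(t,s)|<1$ for all $|s|\le1$. So (2) gives $\int\psi_p(s-t)\,\mu(ds)=0$ for almost every such $t$. This is impossible, because the integral is strictly decreasing in $t$.

For part 2, uniqueness holds at $p=1$ by Theorem 1. By Section II-C, it holds at $p=2$ and fails for $p>2$. Let $1<p<2$. Appendix C shows that there are $b>1$ and $\tau>0$ such that

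$$M_b(\tau):=\int_0^1\psi_p(2x-1)\,x^{b-1+i\tau}(1-x)^{b-1}dx=0 .\tag{14}$$

Also $M_b(0)=0$ by symmetry. Take $k=1/2$ and $g(z)\propto z^{b-1}e^{-z}$ on $(0,\infty)$. This density is log-concave and has no exponential tail. For $|c|\le1$ let

$$f_X(x)\propto x^{b-1}e^{-x}\big(1+c\cos(\tau\log x)\big),\qquad x>0 .$$

For each $y>0$, the integral $\int_0^y\psi_p(x-y/2)f_X(x)g(y-x)\,dx$ is a multiple of $M_b(0)+c\operatorname{Re}\{y^{i\tau}M_b(\tau)\}=0$. All these sources therefore satisfy (2).

Part 3 follows from part 2, Section II-C, and part 3 of Theorem 1. ∎

## V. Extension to Vector Spaces

Let $\boldsymbol Y=\boldsymbol X+\boldsymbol Z$ in $\mathbb R^d$, with distortion $\|\boldsymbol X-\boldsymbol h(\boldsymbol Y)\|_1$. Each component of the estimator may use the whole observation, and the source components are allowed to be dependent.

**Theorem 3.** *Let $\boldsymbol Z$ have independent log-concave components without exponential tails, and let $k_1,\dots,k_d\in(0,1)$. The estimator $(k_1Y_1,\dots,k_dY_d)$ is optimal for exactly one source distribution, namely the product of the scalar matching distributions.*

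*Proof.* Optimality means that $\mathbb E\{\operatorname{sgn}(X_j-k_jY_j)\mid\boldsymbol Y\}=0$ for every $j$. The product distribution satisfies this.

Conversely, assume optimality. Let $\boldsymbol Y_{-j}$ denote $\boldsymbol Y$ with its $j$th component removed, and condition on any event of positive probability determined by $\boldsymbol Y_{-j}$. The noise $Z_j$ keeps its law and remains independent of $X_j$, so the conditional law of $X_j$ is matching. By Theorem 1, this law does not depend on the event. Thus $X_j$ has the scalar matching law and is independent of $\boldsymbol Y_{-j}$.

The joint characteristic function of $X_j$ and $\boldsymbol X_{-j}$ therefore factors wherever the characteristic function of $\boldsymbol Z_{-j}$ is nonzero. That set is dense, by analyticity. Hence $X_j$ is independent of $\boldsymbol X_{-j}$ for every $j$. ∎

## VI. Conclusion

Under the absolute error, every log-concave noise has a matching source at every slope, and this source is unique exactly when the noise has no exponential tail. No other $L_p$ norm guarantees existence for all log-concave noises, and only the mean square error guarantees uniqueness for all of them. We have not described the matching sources of an individual non-Gaussian noise for $p\notin\{1,2\}$, nor the noises outside the log-concave class for which Theorem 1 remains true.

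## Appendix A: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Choose $h$ with $(1+\gamma)^{-1}<h<\min(1,1/\gamma)$. Then choose $\delta>0$ so small that

$$\rho:=h+\delta<\min(1,1/\gamma),\qquad\delta<\gamma h,\qquad(1+\gamma)\delta<1 .$$

All constants below depend only on $k$. By (4) and the definition of $\ell$,

$$K(t,s)\ge e^{-2}\quad\text{if }s\text{ and }z(t,s)\text{ lie in }(x-\ell(x),x+\ell(x)).\tag{15}$$

Call $x$ *left-heavy* if $x-\ell(x)=e_-$ or $\ell(x)\,m([x-\ell(x),x])\ge\frac12$. By (7), every other point satisfies the mirror condition on the right.

*A window that attenuates the flux.* Let $x\in A$ be left-heavy, write $\ell=\ell(x)$, and set

$$a=x-\rho\ell,\qquad b=x-\delta\ell,\qquad U_x=(x-k\delta\ell,\ x).$$

Our choices give $z(a,b)<x-\ell$ and $z(b,a)>x$. The function $\Lambda_{a,b}+\Lambda_{b,a}$ is continuous, and positive strictly between these two points. By scaling, it is at least $c_1\ell$ on $[x-\ell,x]$ for some $c_1>0$. If $x-\ell=e_-$, then $K(a,b)=0$. Otherwise we apply (4). In both cases

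$$K(a,b)K(b,a)\le\vartheta:=e^{-c_1/2}<1 .$$

Fix $q>1$ with $q^2\vartheta<1$.

*The window carries mass.* Let $\lambda$ be either of the two measures, drop it from the notation for $J$, and put $w=\lambda((a,b])$. Lemma 2 gives

$$J^-(b)\le w+K(b,a)J^-(a),\qquad J^+(a)\le w+K(a,b)J^+(b).$$

By the hypothesis at $a$ and $b$, these imply $J^-(b)\le(1+q)w+q^2\vartheta J^-(b)$. Hence $J^-(b)\le C_1w$.

For $t\in U_x$ we have $z(b,t)>x-(1+\gamma)\delta\ell>x-\ell$, so $K(b,t)\ge e^{-2}$ by (15). Therefore

$$J^-(t)\le\lambda((b,t])+J^-(b)\le e^2J^+(b)+J^-(b).$$

Using the hypothesis at $b$ and $t$, we obtain

$$J(t)\le C_2w\qquad(t\in U_x).\tag{16}$$

*One step spreads this mass.* A measure dominates its absolutely continuous part. Differentiating (5) in $t$ therefore shows that $\lambda P\ge D_\lambda(t)\,dt$, where

$$D_\lambda(t)=\frac{1+\gamma}2\int_{\{s:\,z(t,s)\in I\}}|V'(z(t,s))-V'(t)|\,K(t,s)\,\lambda(ds).$$

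Let $t\in U_x$ and $s\in(a,b]$. Since $(1+\gamma)k=\gamma$ and $\gamma\rho<1$, we have $x<z(t,s)<x+\ell$. So (15) and (16) show that, unless $t$ is an atom of $m$,

$$D_\lambda(t)\ge c_2\,J_\lambda(t)\,m([t,x]).\tag{17}$$

If $x\in A$ is not left-heavy, use the window $(x+\delta\ell,x+\rho\ell]$ and $U_x=(x,x+k\delta\ell)$. The same inequalities, with $J^+$ and $J^-$ exchanged, give (17) with $[x,t]$ in place of $[t,x]$.

*Integration.* Let $A_t=\{x\in A:t\in U_x\}$. The mass $m(A_t)$ is at most twice the supremum, over $x\in A_t$, of the mass of the closed interval between $t$ and $x$. Hence $D_{\lambda_j}(t)\ge\frac12c_2J_{\lambda_j}(t)\,m(A_t)$ for almost every $t\in B$ and both $j$. By Tonelli's theorem, the left side of the inequality in Lemma 4 is at least

$$\tfrac12c_2\int_Bm(A_t)\,dt=\tfrac12c_2k\delta\int_A\ell\,dm .\qquad∎$$

*Proof of Lemma 5.* Choose $x_1\in I$ with $\int_{(x_1,e_+)}\ell\,dm<\frac12$. Suppose that $[x-2\ell(x),x+2\ell(x)]\subset(x_1,e_+)$ for some $x$. By (7) and the choice of $x_1$, there is $x'$ with $|x'-x|\le\ell(x)$ and $\ell(x')<\ell(x)/2$. The corresponding interval of $x'$ lies inside that of $x$, so the argument can be repeated. This produces points in a compact subset of $I$ along which $\ell\to0$, although $\ell$ is continuous and positive. Therefore

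$$2\ell(x)\ge\min(x-x_1,\ e_+-x)\qquad(x_1<x<e_+).$$

If $e_+=\infty$, then $\int^\infty x\,dm<\infty$, and (1) applies. If $e_+<\infty$, then $\int^{e_+}(e_+-x)\,dm<\infty$. In that case

$$V(z)=V(x_1)+V'(x_1)(z-x_1)+\int_{(x_1,z]}(z-x)\,m(dx)$$

is bounded near $e_+$. ∎

## Appendix B: Proof of Lemma 6

The function $L(z)=e^{\beta z}g(z)/C$ is log-concave and tends to $1$, so it is nondecreasing. It is the distribution function of a random variable $\zeta$. Since $L(z)=O(e^{\beta z})$, the negative part of $\zeta$ has all moments.

Put $h=(1-k)\zeta$ and $s_*=(t-h)/k$. Then $L(z(t,s))=\mathbb P(s\le s_*)$, and $s_*\ge t$ exactly when $\zeta\le t$. After a positive factor depending only on $t$ is cancelled, (3) becomes

$$\mathbb E\{G(s_*)-2G(t);\ \zeta\le t\}=\mathbb E\{G(s_*);\ \zeta>t\},\qquad a\le t<b .$$

With $G_1(t)=G(t/k)$, this gives

$$L(t)\,|G_1(t)-2G(t)|\le\mathbb E\{|G_1(t-h)-G_1(t)|;\ \zeta\le t\}+\mathbb E\{G(s_*);\ \zeta>t\}.\tag{18}$$

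Let $\max(a,0)<R\le b$ with $L(R)\ge\frac12$, and let $M=\sup_{t\ge R}\varphi(t)$. This is finite because $G$ is bounded. For $t\ge R$ we have $G_1(t)\le2Mt^\alpha$. We integrate the right side of (18) against $t^{-\alpha-1}dt$ over $[R,\infty)$, first for fixed $\zeta$.

*First term, $\zeta\ge0$.* Let $R'=\max(R,\zeta)$. Since $G_1$ is nonnegative and nondecreasing, a shift of the variable bounds the integral by

$$\int_{R'}^\infty G_1(t)\big(t^{-\alpha-1}-(t+h)^{-\alpha-1}\big)dt\le2M(\alpha+1)\frac h{R'}\le2M(\alpha+1)\min(1,\zeta/R).$$

*First term, $\zeta<0$.* In the same way, the integral is at most

$$\int_R^\infty G_1(t+|h|)\big(t^{-\alpha-1}-(t+|h|)^{-\alpha-1}\big)dt\le2M(\alpha+1)\Big(1+\frac{|\zeta|}R\Big)^{\alpha}\frac{|\zeta|}R .$$

*Second term.* It contributes only if $\zeta>R$. For $R\le t\le h$ we have $s_*\le0$, so $G(s_*)\le MR^\alpha$. For $\max(h,R)<t<\zeta$ we have $G(s_*)\le G(t)\le Mt^\alpha$. The integral is therefore at most

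$$M\Big(\frac1\alpha+\log\frac1{1-k}\Big)\mathbf 1\{\zeta>R\}.$$

Take expectations, and note that $G_1(t)-2G(t)=2t^\alpha(\varphi(t/k)-\varphi(t))$. By dominated convergence, there is $\Delta_0(R)\to0$, independent of $a$ and $b$, such that

$$\int_R^b|\varphi(t/k)-\varphi(t)|\,\frac{dt}t\le\Delta_0(R)M .$$

The function $G$ is constant on $[b,\infty)$, so $\varphi=\varphi(b)W_b$ on $[b,b/k)$. Telescoping along $t,t/k,t/k^2,\dots$ until this interval is reached gives

$$\int_r^{r/k}|\varphi-\varphi(b)W_b|\,\frac{dt}t\le\Delta_0(R)M\qquad(R\le r\le b).\tag{19}$$

It remains to bound $M$. Since $G$ is nondecreasing, $\varphi(r)\le2\varphi(t)$ for $t\in[r,r/k]$. So (19) yields

$$\varphi(r)\le2\varphi(b)+\frac{2\Delta_0(R)M}{\log(1/k)}\qquad(R\le r\le b),$$

while $\varphi(r)\le\varphi(b)$ for $r\ge b$. Choose $R_0>0$ such that $L(R)\ge\frac12$ and $\Delta_0(R)\le\frac14\log(1/k)$ for all $R\ge R_0$. Then $M\le4\varphi(b)$, and (19) with $r=R$ proves the lemma with $\Delta=4\Delta_0$. ∎

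## Appendix C: Proof of (14)

Fix $p\in(1,2)$, and let $b$ range over a compact neighborhood of $p$ in $(1,2)$. The substitution $x=e^{-v}$ gives $M_b(\tau)=\int f_b(v)e^{-i\tau v}dv$, where

$$f_b(v)=\psi_p(2e^{-v}-1)\,e^{-bv}(1-e^{-v})^{b-1}\mathbf 1\{v>0\}.$$

This function is singular only at $0$ and at $v_0=\log2$. Remove the leading singularities by setting

$$r_b(v)=f_b(v)-v^{b-1}e^{-v}\mathbf 1\{v>0\}+2^{1-2b}\psi_p(v-v_0)e^{-|v-v_0|}.$$

Then $r_b$ is continuously differentiable and decays exponentially, as do its first two derivatives. Its second derivative is $O(|v|^{b-2})$ near $0$ and $O(|v-v_0|^{p-2})$ near $v_0$. So $r_b''$ is bounded in $L_1$ uniformly in $b$, and the Fourier transform of $r_b$ is $O(\tau^{-2})$. Consequently, uniformly in $b$,

$$M_b(\tau)=\frac{\Gamma(b)}{(1+i\tau)^b}-2^{1-2b-i\tau}\,\Gamma(p)\Big[\frac1{(1+i\tau)^p}-\frac1{(1-i\tau)^p}\Big]+O(\tau^{-2}).$$

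Put $\tau_n=2\pi n/\log2$, $\tau=\tau_n+y$ and $b=p+x/\log\tau_n$. Since $p<2$, as $n\to\infty$ we have

$$\frac{\tau^pM_b(\tau)}{\Gamma(p)}\ \longrightarrow\ \Phi(x,y)=e^{-i\pi p/2}e^{-x}+i\,2^{2-2p}\sin(\pi p/2)\,2^{-iy},$$

locally uniformly in $(x,y)\in\mathbb R^2$.

Choose $x$ so that the two terms of $\Phi$ have equal modulus, and then $y$ so that they cancel. At this zero, $\partial_y\Phi=-i(\log2)\,\partial_x\Phi\ne0$. The zero is thus nondegenerate for $\Phi$ as a map of the plane, and $\Phi$ has winding number $\pm1$ on a small circle around it. For large $n$ the approximating continuous maps have the same winding number, so they vanish inside the circle. This gives $b>1$ and $\tau>0$ with $M_b(\tau)=0$. ∎
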